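# THE APPROXIMATION THRESHOLD FOR THE DIRECT DETERMINATION OF SPARSE JACOBIAN MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coleman and Moré asked for the least number of products $Ad$ that determine a sparse $m$ by $n$ Jacobian matrix directly, when the groups of columns may overlap. We find the limit of polynomial time algorithms for this problem, including the leading constant. If each row has at most $\rho$ nonzeroes, a simple algorithm uses at most $\rho\,(\ln m/(\ln 2)^2+3)$ products. We prove that for every fixed $\varepsilon>0$ it is NP-hard to distinguish patterns whose columns have a consistent partition into $\rho$ groups from patterns on which every direct method needs more than $(1-\varepsilon)\rho\ln m/(\ln 2)^2$ products. Thus, unless P = NP, the best approximation ratio in terms of $m$ is asymptotic to $\ln m/(\ln 2)^2$. In the hard patterns $\rho$ is unbounded but is $m^{o(1)}$. The lower bound also holds for direct methods that use the transpose or exploit symmetry.

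## 1. Introduction

A difference of function values, or a forward pass of automatic differentiation, supplies the product of a Jacobian matrix $A$ with one vector $d$. When the sparsity pattern is known, a few products may reveal every nonzero. A method is *direct* if each nonzero is read from one component of one product, so that no equations have to be solved. Coleman and Moré [1981] posed the following question.

**Problem.** Given the pattern of $A$, find a smallest set of vectors whose products with $A$ determine $A$ directly.

They then concentrated on the approach of Curtis, Powell, and Reid [1974], which partitions the columns into groups. They showed that this is a graph coloring problem, and they judged their algorithms against the lower bound $\rho$, the largest number of nonzeroes in a row. They also reported Eisenstat's example in which overlapping groups beat every partition, and suggested that the general problem be investigated.

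Newsam and Ramsdell [1983] showed that $\rho$ products suffice if one is willing to solve linear systems. Musco and Ramesh [2026] obtained nearly optimal methods of this indirect kind when the transpose is available. Hossain and Steihaug [2003] characterized the optimal direct methods by a coloring of a larger graph. Closely related covering problems occur in radio networks (Alon, Bar-Noy, Linial, and Peleg [1992]; Clementi et al. [2001]) and in group testing on set systems (Gonen, Langberg, and Sprintson [2022]). The random constructions used there give $O(\rho\log m)$ products, and the last paper proves NP-hardness for its version of the problem. We know of no earlier logarithmic hardness of approximation for direct determination.

We show that the approximation threshold is
$$\frac{\ln m}{(\ln 2)^2}\approx 2.08\ln m .$$
It is attained by an algorithm that does no better than repeated random colorings. Unless P = NP, no polynomial time algorithm improves the constant, even if it is promised that some partition attains the lower bound $\rho$.

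The constant is familiar from the filters of Bloom [1970] and from counting bounds in group testing (Mézard, Tarzia, and Toninelli [2008]; Coja-Oghlan et al. [2021]). Our final averaging argument comes from that literature. The general plan of the reduction comes from the work of Lund and Yannakakis [1994] and Feige [1998] on set cover. That plan yields one good group, whereas we need a partition of all the columns into good groups. Feige and Kilian [1998] and Feige, Halldórsson, Kortsarz, and Srinivasan [2002] met this difficulty with zero-knowledge proof systems, the latter by a reduction of superpolynomial size. Our main new steps are a polynomial size construction of this kind with a strong soundness property, and a deterministic choice of rows that preserves the constant.

Section 2 gives the algorithm and states the lower bound. Section 3 associates a pattern with a Boolean formula, and Section 4 studies this pattern when the formula is unsatisfiable. Section 5 selects the rows, and Section 6 completes the proof.

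## 2. Direct Determination and Overlapping Groups

Let $R_i$ be the set of columns with a nonzero in row $i$, and let $\rho=\max|R_i|$. A *group* is any set of columns. The group $S$ *isolates* the nonzero $a_{ij}$ if $S\cap R_i=\{j\}$. This is the condition under which a vector with support $S$ determines $a_{ij}$ directly. Let $\kappa(A)$ be the least number of groups that together isolate all the nonzeroes.

In the graph $G(A)$ two columns are adjacent if they have a nonzero in a common row. Its colorings are the consistent partitions, and
$$\rho\le\kappa(A)\le\chi[G(A)].$$
The second inequality can be very weak. If $A$ has one row for each pair of its $n$ columns then $\chi[G(A)]=n$, while grouping the columns by each binary digit of their index gives $\kappa(A)\le2\lceil\log_2n\rceil$.

The first result uses a standard method. We include it for the constant.

**Theorem 2.1.** *There is a deterministic polynomial time algorithm that determines $A$ directly with at most $\rho\,(\ln m/(\ln2)^2+3)$ vectors.*

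**Proof:** Assume that $\rho\ge2$, and write $\rho/\ln2=r+\theta$ with $r$ an integer and $0\le\theta<1$. In one round we assign $r$ colors to the columns and use the color classes as groups. A random assignment fails to isolate a given nonzero with probability at most $\lambda=1-(1-1/r)^{\rho-1}$. The method of conditional expectations finds an assignment that fails on at most a fraction $\lambda$ of the nonzeroes not yet isolated. We claim that
$$\lambda\le2^{-r/(r+\theta)}=\exp(-r(\ln2)^2/\rho).$$
If $\rho=2$ then $\lambda=1/2$ and this is clear. Otherwise $r\ge4$. Put $b=1/\ln2-1>0.44$ and $y=(\theta-b)/(r-1)$. Then
$$(1-1/r)^{\rho-1}\ge e^{-(\rho-1)/(r-1)}=2^{-1-y},$$
so $\lambda\le1-2^{-1-y}\le2^{-1+y}$. The inequality $y\le\theta/(r+\theta)$ is equivalent to $\theta(\theta+1-b)\le br$, which holds for $r\ge4$. This proves the claim.

After $\lceil\rho\ln m/(r(\ln2)^2)\rceil$ rounds at most $\rho$ of the at most $m\rho$ nonzeroes remain. We isolate these by single columns. Since $r+\rho\le3\rho$, the result follows. ∎

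Our main result is that this algorithm is asymptotically best possible.

**Theorem 2.2.** *Fix $0<\varepsilon<1$. Given a square pattern $A$ of order $m$ with exactly $\rho$ nonzeroes in every row, it is NP-hard to distinguish between the cases*

(a) $\chi[G(A)]=\rho$,

(b) $\kappa(A)>(1-\varepsilon)\,\rho\ln m/(\ln2)^2$.

In case (a) we have $\kappa(A)=\rho$. Hence, unless P = NP, no polynomial time algorithm approximates $\kappa(A)$ within $(1-\varepsilon)\ln m/(\ln2)^2$.

## 3. The Pattern of a Formula

A *projection game* is a bipartite multigraph with sides $U$ and $W$ in which each edge $(u,w)$ carries a map from the labels of $w$ to the labels of $u$. A labeling satisfies an edge if this map sends the label of $w$ to that of $u$. The *value* is the largest fraction of edges satisfied by a labeling. In the $\nu$-fold product of a game, the vertices, edges and labels are $\nu$-tuples, and all $\nu$ components must be satisfied.

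We use two published results. The first is due to Moshkovitz and Raz [2010], and is stated in this form by Cygan, Halldórsson, and Kortsarz [2020]. The second is Corollary 1.3 of Dinur and Steurer [2014].

**Theorem 3.1.** (i) *There is a constant $a$ with the following property. For $1/\ln N\le\delta_0\le1/2$, a 3SAT formula of size $N$ can be transformed into a biregular projection game with $N^{1+o(1)}$ edges, degrees at most $\delta_0^{-a}$, and at most $\exp(\delta_0^{-a})$ labels. The time is polynomial in $N$ and the number of labels. The value is $1$ if the formula is satisfiable and at most $\delta_0$ otherwise.*

(ii) *If a projection game has value at most $\delta_0$, its $\nu$-fold product has value at most $(4\delta_0)^{\nu/4}$.*

We need an algebraic form of these results. From now on $N$ is large and $\delta=(\ln N)^{-260}$.

**Lemma 3.2.** *From the formula one can construct in polynomial time a biregular multigraph $(U,W,E)$ with degrees $(\ln N)^{O(1)}$, an integer $k$ with $2\le k\le(\ln N)^{1/400}$, a set of variables, and a set of integer polynomials called checks. Each vertex $v$ has a set $X(v)$ of variables, with $X(u)\subset X(w)$ for every edge $(u,w)$. Each $w\in W$ has a set $\mathcal P(w)$ of checks in the variables $X(w)$. Let $X^*(u)$ and $\mathcal P^*(u)$ be the unions of $X(w)$ and of $\mathcal P(w)$ over the neighbors $w$ of $u$. The following hold.*

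(a) *The checks have degree at most $k$. The variables and checks are colored with $k$ colors so that no two variables of any $X^*(u)$, and no two checks of any $\mathcal P^*(u)$, have the same color.*

(b) *If the formula is satisfiable, the checks have a common zero with entries $0$ and $1$.*

(c) *Suppose that the formula is unsatisfiable, and give each vertex $v$ an assignment of $X(v)$ in some field. Then for at most a fraction $\delta$ of the edges $(u,w)$ is the assignment of $w$ both a zero of $\mathcal P(w)$ and an extension of the assignment of $u$.*

**Proof:** Apply Theorem 3.1(i) with $\delta_0=(\ln N)^{-\beta}$, where $\beta>0$ is a small constant. Encode the label of each vertex $u$ by bits, and let these be the variables $X(u)$. Let $X(w)$ consist of the bits of the neighbors of $w$. The checks of $w$ are $x^2-x$ for each $x\in X(w)$, and one multilinear polynomial. This polynomial is $0$ at the 0-1 points that encode the projections of some label of $w$, and is $1$ at the other 0-1 points.

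Now take $\nu=\lceil1100/\beta\rceil$ disjoint copies of the variables and checks, and let $(U,W,E)$ be the graph of the $\nu$-fold product. A tuple receives the variables and checks of its $i$th component from the $i$th copy. Property (b) is clear. Assignments as in (c) define a labeling of the product that satisfies all the edges counted there, so (c) follows from Theorem 3.1(ii).

Within one copy, each variable or check must avoid the colors of $\delta_0^{-O(1)}$ others, and the degrees of the checks obey the same bound. The exponent does not depend on $\beta$. A sequential coloring, with separate colors for each copy, gives (a) when $\beta$ is small enough. ∎

Let $\mathbf F$ be a field of prime order $q$ with $k^3/\delta\le q\le4k^3/\delta$. Let $t=(t_1,t_2,t_3)$ and $t_0$ be indeterminates. A *form* is a homogeneous polynomial over $\mathbf F$, possibly zero. For a check $P$, let $\hat P(t_0,\cdot)$ be its homogenization to degree $k$.

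**Definition.** A *view* for $u\in U$ at a point $z\in\mathbf F^3$ consists of a linear form $Y_x(t)$ for each $x\in X^*(u)$, and a triple $H_P(t)$ of forms of degree $k-1$ for each $P\in\mathcal P^*(u)$, such that
$$\hat P(\langle z,t\rangle,Y)=\langle t,H_P\rangle. \tag{3.1}$$
A view for $w\in W$ is defined in the same way from $X(w)$ and $\mathcal P(w)$.

For any choice of $Y$, the solutions $H_P$ of (3.1) form a coset of the space $\mathcal K$ of triples $K$ of forms of degree $k-1$ with $\langle t,K\rangle=0$. Thus a view alone says nothing about the checks. The idea, as in the secret sharing of Shamir [1979], is that a zero of the checks can be hidden in the relations between views at different points.

A *seed* consists of a linear form $Y^c(t)$ and a triple $K^c\in\mathcal K$ for each of the $k$ colors $c$. Let $Q$ be the number of seeds. Then
$$\ln Q=O(k^3\ln q)=o((\ln N)^{1/100}), \tag{3.2}$$
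and $Q$ is a multiple of the number of views for any $u$ at any $z$.

*Columns.* For each pair $(u,z)$ we create a *block* of $Q$ columns. Each column carries a view for $u$ at $z$, and all views are carried equally often.

*Rows.* A *location* is a pair $g=(w,\ell)$, where $w\in W$ and $\ell$ is an affine line in $\mathbf F^3$. Let $y$ be the direction of $\ell$. A *port* of $g$ is a pair $(e,z)$, where $e=(u,w)$ is an edge at $w$ and $z\in\ell$. The block of this port is $(u,z)$. Every location has the same number $D=(\ln N)^{O(1)}$ of ports.

The *symbol* at $g$ of a column in one of these blocks is obtained by restricting its view to $w$ and reducing all the forms modulo $\langle y,t\rangle$. Let $B_g$ be the set of these symbols, so that $|B_g|\le DQ$. Any map $f$ from $B_g$ to the ports defines a row
$$R(g,f)=\bigcup_{b\in B_g}\{\text{columns with symbol } b \text{ in the block of the port } f(b)\}.$$

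**Lemma 3.3.** *Every row $R(g,f)$ has exactly $Q$ nonzeroes. If the formula is satisfiable, there is a partition of the columns into $Q$ groups that is consistent for all these rows.*

**Proof:** A uniformly chosen view for $u$ restricts to a uniformly chosen view for $w$. If $z,z'\in\ell$ then, since $k\ge2$,
$$\hat P(\langle z',t\rangle,Y)-\hat P(\langle z,t\rangle,Y)=\langle z'-z,t\rangle\,\langle t,G_P\rangle$$
for a triple $G_P$ of forms of degree $k-2$ that depends on $Y$. Adding $\langle z'-z,t\rangle G_P$ to $H_P$ is a bijection from the views for $w$ at $z$ to those at $z'$, and it preserves symbols. Hence the number of columns with a given symbol is the same at all ports. This proves the first claim.

Now let $\sigma$ be a common zero of the checks. Given a seed, put
$$\mathcal Y_x=\sigma(x)t_0+Y^c(t),$$
where $c$ is the color of $x$. The form $\hat P(t_0,\mathcal Y)$ vanishes at $t=0$. We can therefore write it as $\langle t,\mathcal H_P\rangle$ by assigning each monomial to the first $t_i$ that divides it. Add $K^c$ to $\mathcal H_P$, where $c$ is the color of $P$.

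Substituting $t_0=\langle z,t\rangle$ gives a view for every $u$ at every $z$. By Lemma 3.2(a), a uniform seed makes the forms $Y_x$ in this view independent and uniform. Given these forms, it makes the $H_P$ independent and uniform in their cosets. So the view is uniform, and the columns of each block can be matched with the seeds so that each column carries the view given by its seed. Put all the columns matched with the same seed into one group.

Modulo $\langle y,t\rangle$, the form $\langle z,t\rangle$ is the same for all $z\in\ell$. Hence the columns of one group have the same symbol $b$ at all ports of $g$. Exactly one of them lies in $R(g,f)$, namely the one in the block of $f(b)$. ∎

## 4. Groups in the Unsatisfiable Case

The groups of Lemma 3.3 show one symbol at all ports of a location. We now prove that when the formula is unsatisfiable, a group that shows few symbols can rarely show the same one at many ports.

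We begin with a low degree test. Its proof follows the transitivity argument of Raz and Safra [1997]. A *flag* is a pair $(z,\ell)$ with $z\in\ell$. If $\mathcal T$ is a tuple of forms in $(t_0,t)$, we write $\mathcal T[z]$ for the result of substituting $t_0=\langle z,t\rangle$. Congruence *modulo $\ell$* means congruence modulo $\langle y,t\rangle$, where $y$ is the direction of $\ell$.

**Lemma 4.1.** *For each $z\in\mathbf F^3$ let $T(z)$ be a tuple of forms in $t$, with degrees at most $k$ that do not depend on $z$. Let a tuple $b(\ell)$ be given for each line. Suppose that $T(z)\equiv b(\ell)$ modulo $\ell$ on a set $\mathcal A$ of flags of density at least $\alpha$. If $q\ge c_1k^3\alpha^{-6}$, where $c_1$ is an absolute constant, then there is a tuple $\mathcal T$ of forms in $(t_0,t)$, of the same degrees, such that the flags of $\mathcal A$ with $T(z)=\mathcal T[z]$ have density at least $\alpha^3/64$.*

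**Proof:** Call distinct points $z,z'$ *compatible* if $T(z)\equiv T(z')$ modulo $\langle z-z',t\rangle$.

Suppose that $z_1$ and $z_2$ are incompatible. Then some component of $T(z_1)-T(z_2)$ is a nonzero form on the plane $\langle z_1-z_2,t\rangle=0$, and has at most $k$ projective zeroes there. Let $z_0$ be compatible with both points and not on their line. The direction orthogonal to $z_0-z_1$ and $z_0-z_2$ is one of these zeroes, so $z_0$ lies on one of at most $k$ planes. Hence at most a fraction $(k+1)/q$ of all points are compatible with both $z_1$ and $z_2$.

Let $Z$ be the set of points at which at least a fraction $\alpha/2$ of the flags lie in $\mathcal A$. The flags of $\mathcal A$ with $z\in Z$ have density at least $\alpha/2$. Choose a random line and two independent points on it. By the Cauchy-Schwarz inequality, they are distinct, compatible, and in $Z$ with probability at least $\alpha^2/4-1/q$.

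Let $Z(z_0)$ be the set of points of $Z$ compatible with $z_0$, and put $\theta=\alpha^2/16$. The average density of $Z(z_0)$ is at least $2\theta$, so the density is at least $\theta$ for at least a fraction $\theta$ of the points $z_0$. By the preceding paragraph, for one of these points the incompatible pairs inside $Z(z_0)$ form at most a fraction $(k+1)/(q\theta)$ of all pairs of points.

Choose $z_1,\dots,z_{k+1},z$ independently from this set $Z(z_0)$. The probability that two are equal or incompatible, or that three are collinear, is $O(k^3/(q\theta^3))\le1/2$. Fix $z_1,\dots,z_{k+1}$ so that none of these events occurs for at least half of the points $z\in Z(z_0)$.

We construct $\mathcal T$ with $\mathcal T[z_j]=T(z_j)$ by induction on $j$. Suppose that this holds for all $i<j$. Then $T(z_j)-\mathcal T[z_j]$ is divisible by each of the pairwise nonproportional forms $\langle z_j-z_i,t\rangle$. It therefore equals $G(t)\prod_{i<j}\langle z_j-z_i,t\rangle$ for a tuple $G$ of forms, and we add $G(t)\prod_{i<j}(t_0-\langle z_i,t\rangle)$ to $\mathcal T$.

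For each of the points $z$ above, $T(z)-\mathcal T[z]$ is divisible by $k+1$ nonproportional linear forms, and so is zero. These points lie in $Z$ and have density at least $\theta/2$. Their flags in $\mathcal A$ have density at least $\theta\alpha/4=\alpha^3/64$. ∎

A *cell* at $g$ is a pair $(\pi,b)$ of a port and a symbol. For a set $C$ of cells define the *mass* and the *concentration*
$$\mu(C)=\frac{|C|}{D},\qquad\gamma(C)=\max_b\frac{|\{\pi:(\pi,b)\in C\}|}{D}.$$
For a group $S$, let $C_g(S)$ be the set of cells $(\pi,b)$ such that $S$ has a column with symbol $b$ in the block of $\pi$.

**Lemma 4.2.** *Let the formula be unsatisfiable, and let $M\ge1$ and $0<\eta<1$. For any group $S$, the fraction of locations with $\mu(C_g(S))\le M$ and $\gamma(C_g(S))>\eta$ is $O(M^2\eta^{-3}\delta^{1/13})$.*

**Proof:** Let $\alpha_0$ be this fraction. At each such location let $b(g)$ be a symbol that occurs at more than $\eta D$ ports. At the other locations choose $b(g)$ arbitrarily. Put $J=2M/\eta$. If the mass is at most $M$, then at most $\eta D/2$ ports have more than $J$ cells.

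A random location with a random port is the same as a random edge $e=(u,w)$ with a random flag $(z,\ell)$. So with probability at least $\alpha_0\eta/2$, the port has at most $J$ cells and one of them has symbol $b(g)$.

Let $V(e,z)$ be the set of restrictions to $w$ of the views carried by the columns of $S$ in block $(u,z)$. Two distinct members are congruent modulo $\ell$ for at most $k$ of the more than $q^2$ directions. If $|V(e,z)|>J$, consideration of any $\lfloor J\rfloor+1$ members shows that the port has at most $J$ cells with probability at most $J^2k/q^2\le J^2\delta$. Thus, with probability at least $\alpha_0\eta/2-J^2\delta$, the set $V(e,z)$ has at most $J$ members and one of them has symbol $b(g)$.

Choose $T_e(z)$ at random from $V(e,z)$. Choose $O_u(z)$ independently and at random from the set of restrictions of these views to $X(u)$. This second set does not depend on $e$ and is no larger than $V(e,z)$. If the sets are empty, use arbitrary views. Call $(e,z,\ell)$ *successful* if $T_e(z)$ extends $O_u(z)$ and has symbol $b(w,\ell)$. Some choice makes the probability of success at least
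$$\alpha_1=\frac{\alpha_0\eta}{2J^2}-\delta .$$
It suffices to prove that $\alpha_1=O(\delta^{1/13})$. Assume that $\alpha_1\ge c\,\delta^{1/13}$ for a large constant $c$.

At least a fraction $\alpha_1/2$ of the edges have success probability at least $\alpha_1/2$. Fix such an edge $e$ and apply Lemma 4.1. We obtain a tuple $\mathcal T=(\mathcal Y,\mathcal H)$ with $\mathcal T[z]=T_e(z)$ on a set of successful flags of density at least $\alpha_2=\alpha_1^3/512$. Let $\sigma_e(x)$ be the coefficient of $t_0$ in $\mathcal Y_x$.

For $P\in\mathcal P(w)$, the form $\hat P(t_0,\mathcal Y)-\langle t,\mathcal H_P\rangle$ has degree $k$. By (3.1) it is divisible by $t_0-\langle z,t\rangle$ for at least $\alpha_2q^3>k$ points $z$, so it is zero. Setting $t_0=1$ and $t=0$ shows that $\sigma_e$ is a zero of $\mathcal P(w)$.

We now let the two endpoints guess $\sigma_e$ independently, without knowing $e$. Whenever the following rules do not apply, the guess is arbitrary.

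The vertex $u$ chooses two random points $z,z'$. If they are distinct and $O_u(z)-O_u(z')=\sigma\,\langle z-z',t\rangle$ for an assignment $\sigma$, it guesses $\sigma$. This is the restriction of $\sigma_e$ with probability at least $\alpha_2^2-q^{-3}$.

The vertex $w$ chooses two random lines. If they are disjoint, it looks for linear forms in $(t_0,t)$ that agree with the $Y$ components of $b(w,\cdot)$ along both lines, and guesses their coefficients of $t_0$. These coefficients are unique. Otherwise the difference of two solutions would have a component that is a nonzero multiple of $t_0-\langle z^*,t\rangle$ for some point $z^*$, and such a form vanishes modulo a line only if the line contains $z^*$. Two random lines meet with probability at most $1/q$. So $w$ guesses $\sigma_e$ with probability at least $\alpha_2^2-1/q$.

Both probabilities are at least $\alpha_2^2/2$. Lemma 3.2(c) now gives $(\alpha_1/2)(\alpha_2^2/2)^2\le\delta$. The left side is a constant multiple of $\alpha_1^{13}$, so this is a contradiction when $c$ is large. ∎

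## 5. Choice of the Rows

There are too many maps $f$ to use them all. In this section we select a small family that does about as well as random maps. Let $\omega$ be a large integer, and put
$$L=\omega^{100},\qquad h=\omega^{24}.$$
Let $B$ be a set of symbols and $[D]=\{1,\dots,D\}$ a set of ports, with $|B|,D\le e^\omega$. The exponents are chosen only for convenience.

We use three standard facts.

1. There is an explicit $K$-wise independent family of uniform maps $B\to[R]$ of size $\exp(O(K\omega\log R))$. For each prime factor of $R$, counted with multiplicity, take polynomials of degree less than $K$ over an extension field, followed by a linear functional.

2. (Bellare and Rompel [1994].) If $X$ is a sum of $K$-wise independent indicators with mean $M$, and $K\ge4$ is even, then $\Pr(|X-M|\ge s)\le8\,((KM+K^2)/s^2)^{K/2}$.

3. (Harris [1960].) For nonnegative increasing functions of independent indicators, the expectation of the product is at least the product of the expectations.

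The first construction adapts the splitting method of Naor, Schulman, and Srinivasan [1995].

**Lemma 5.1.** *One can construct in time $e^{O(L)}$ a family $\Phi$ of at most $e^{L+o(L)}$ maps $B\to[h]$ with the following property. Let $\phi^*:B\to[h]$ be any map. Let $B_1,\dots,B_r\subset B$ have total size at most $\omega^{131}$, with no symbol in more than $\omega^{90}$ of them. If*
$$\prod_i\bigl(1-(1-1/h)^{|B_i|}\bigr)\ge e^{-L},$$
*then some $\phi\in\Phi$ agrees with $\phi^*$ at some element of each $B_i$.*

**Proof:** An *incidence* is a pair $(i,b)$ with $b\in B_i$. Order $B$ and cut it into $J\le\omega^{41}+1$ intervals, each with at most $2\omega^{90}$ incidences. We define $\phi$ on one interval at a time. At any stage let
$$\Pi=\prod_i\bigl(1-(1-1/h)^{n_i}\bigr),$$
where the product is over the sets on which there is no agreement yet, and $n_i$ counts the elements of $B_i$ in the remaining intervals. Initially $\Pi\ge e^{-L}$. At the end $\Pi$ is $1$ if we have succeeded and $0$ otherwise.

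Suppose that $\Pi\ge e^{-2L}$, and let $\Pi'$ be the new value when the next interval is filled uniformly at random. Regard a factor as becoming $1$ when an agreement occurs. Each factor then keeps its expectation and increases with the indicators of agreement. By fact 3, $Z=\Pi'/\Pi$ has mean at least $1$. Also $Z\le e^{2L}$. Hence there is an integer $c$ with $0\le c\le4L$ and
$$\Pr(Z\ge2^c/L^2)\ge2^{-c}, \tag{5.1}$$
for otherwise the mean of $Z$ would be at most $(1+2(4L+1))/L^2<1$.

The event in (5.1) is specified by $c$, the incidences in the interval, the corresponding values of $\phi^*$, and the numbers $n_i$ of the sets involved. So it belongs to a list of $\exp(O(\omega^{91}))$ events that can be written down in advance. Each event depends on at most $2\omega^{90}$ values of $\phi$.

Take a $2\omega^{90}$-wise independent family, of size $\exp(O(\omega^{92}))$. For each $c$, the greedy covering algorithm selects from it a subfamily $\Phi_c$ of at most $2^cL$ maps that meets every listed event of probability at least $2^{-c}$. Filling the interval from a suitable member of $\Phi_c$ gives $\Pi'\ge2^c\Pi/L^2$.

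By induction, $\Pi\ge e^{-L}L^{-2J}\ge e^{-2L}$ at every stage, so we succeed. Since the final value is $1$, the integers used satisfy
$$2^{c_1+\dots+c_J}\le e^LL^{2J}.$$
Let $\Phi$ consist of all maps obtained by choosing $J$, the cut points, integers $c_1,\dots,c_J$ with this property, and members of $\Phi_{c_1},\dots,\Phi_{c_J}$. Its size is $e^{L+O(\omega^{42})}$. ∎

Call a set $C\subset[D]\times B$ of cells *regular* if either $\mu(C)>L^2$, or $\mu(C)\ge L^{-2}$ and $\gamma(C)\le L^{-3}$. Put $\psi(\mu)=-\ln(1-e^{-\mu})$. The *weight* of a set of mass $\mu$ is
$$\operatorname{wt}(\mu)=\begin{cases}\omega^{19},&\mu<\omega^{-20}\quad(\text{small sets}),\\ \psi((1-4/\omega)\mu)+\omega^{-4},&\omega^{-20}\le\mu<\omega^3\quad(\text{medium sets}),\\ 0,&\mu\ge\omega^3\quad(\text{large sets}).\end{cases}$$

With $v=e^{-\mu}$ we have $\mu\psi(\mu)=\ln v\,\ln(1-v)$, which is symmetric about $v=1/2$. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$. The latter is concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at $v=1/2$. Therefore
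$$\mu\operatorname{wt}(\mu)\le(\ln2)^2+O(1/\omega)\quad\text{for all }\mu. \tag{5.2}$$
This is the source of the constant in Theorem 2.2.

**Theorem 5.2.** *One can construct in time $e^{O(L)}$ a family $\mathcal F$ of at most $e^{L+o(L)}$ maps $B\to[D]$ with the following property. Given a cell $(\pi^*,b^*)$ and at most $e^\omega$ regular sets of total weight at most $L$, there is an $f\in\mathcal F$ such that $f(b^*)=\pi^*$ and each of the sets contains a cell $(f(b),b)$ with $b\ne b^*$.*

**Proof:** Assign to each $b\in B$ a record
$$(a(b),\pi_0(b),\dots,\pi_h(b))\in[\omega]\times[D]^{h+1},$$
using a $2\omega$-wise independent family of size $\exp(O(\omega^{27}))$. Call $b$ *reserved* if $a(b)=1$. Given $\phi\in\Phi$, put $f(b)=\pi_0(b)$ if $b$ is reserved, and $f(b)=\pi_{\phi(b)}(b)$ otherwise. Let $\mathcal F$ consist of all these maps, each changed arbitrarily at up to $3\omega^{81}$ symbols. The changes multiply the size by $\exp(O(\omega^{82}))$, so the size is as claimed.

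There are at most $\omega^{81}$ small sets and at most $\omega^{104}$ medium sets.

*Small sets.* By regularity, each small set uses at least $L$ different symbols. Choose one cell from each, with distinct symbols other than $b^*$. We shall change $f$ so that it passes through these cells and through $(\pi^*,b^*)$. Delete from the medium and large sets all cells that use one of these at most $2\omega^{81}$ symbols. By regularity, each set loses at most a fraction $1/\omega$ of its mass. Below, $\mu(C)$ denotes the original mass.

*Large sets.* For a large set $C$, the number of reserved symbols with $(\pi_0(b),b)\in C$ has mean at least $\omega^2/2$. By fact 2, this number is zero with probability at most $(O(1/\omega))^\omega$.

*Medium sets.* Let $I_b$ be the set of ports $\pi$ such that $(\pi,b)$ lies in some medium set. Then
$$|I_b|/D\le\omega^{104}L^{-3}\le1/(h\omega).$$
Call $b$ *simple* if it is not reserved and $\pi_i(b)\in I_b$ for exactly one $i\in[h]$. Denote that index by $\phi^*(b)$, and extend $\phi^*$ arbitrarily to the other symbols. For a medium set $C$, let $B_C$ consist of the simple symbols with $(\pi_{\phi^*(b)}(b),b)\in C$.

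If $C$ has $n_b$ cells with symbol $b$, the mean of $|B_C|$ is
$$(1-1/\omega)\sum_bh\,\frac{n_b}{D}\Bigl(1-\frac{|I_b|}{D}\Bigr)^{h-1}\ge(1-1/\omega)^3h\mu(C)\ge\omega^4/2 .$$
By fact 2, $|B_C|\ge(1-4/\omega)h\mu(C)$ except with probability $(O(1/\omega))^\omega$.

There are at most $e^\omega$ sets, so we can fix records for which none of these failures occurs. Reduce each $B_C$ to size $\lceil(1-4/\omega)h\mu(C)\rceil\le\omega^{27}$. The total size is then at most $\omega^{131}$.

At most $\omega^{41}$ symbols lie in more than $\omega^{90}$ of the sets $B_C$. We shall change $f$ to $\pi_{\phi^*(b)}(b)$ at these symbols, which takes care of every $C$ for which $B_C$ contains one of them. The remaining sets satisfy the hypotheses of Lemma 5.1, because
$$1-(1-1/h)^{|B_C|}\ge e^{-\operatorname{wt}(\mu(C))}.$$
Take the map $\phi$ given by that lemma and make the announced changes. No change affects a symbol on which a large set or a remaining medium set relies, so the resulting $f$ has the required properties. ∎

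## 6. The Lower Bound

**Proof of Theorem 2.2:** The numbers of columns and of locations in Section 3 are at most $N^{c_2}$ for an absolute constant $c_2$. Let $\omega$ be the least integer with
$$L=\omega^{100}\ge(2c_2/\varepsilon)\ln N .$$
By (3.2), the numbers $D$, $|B_g|$ and $3QL$ are at most $e^\omega$ for large $N$.

For each location $g$, and each $f$ in the family of Theorem 5.2 for $B_g$, include $3QL$ copies of the row $R(g,f)$. This gives at most $e^{(1+\varepsilon/2+o(1))L}$ rows. Repeat rows further until
$$\ln m=(1+0.6\varepsilon+o(1))L,$$
and append zero columns to make the pattern square. The construction takes time $e^{O(L)}$, which is polynomial in $N$. By Lemma 3.3 we have $\rho=Q$, and (a) holds if the formula is satisfiable.

Suppose that the formula is unsatisfiable, and consider any $p$ groups with
$$p\le(1-\varepsilon/4)\,QL/(\ln2)^2<3QL. \tag{6.1}$$
Apply Lemma 4.2 with $M=L^2$ and $\eta=L^{-3}$. Since $L=O(\ln N)$, the fraction in that lemma is $O(L^{-7})$. So there is a location $g$ at which only $O(pL^{-7})$ of the sets $C_g(S)$ have mass at most $L^2$ and concentration greater than $L^{-3}$. Fix this location.

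A *slot* is a pair $(\pi,j)$, where $\pi$ is a port and $j$ is a column in its block. There are $DQ$ slots. A group $S$ *serves* the slot if $j\in S$ and no other column of $S$ in that block has the same symbol as $j$. A group serves at most one slot for each of its cells, and hence at most $D\mu(C_g(S))$ slots. The groups whose cell sets are not regular therefore serve at most
$$pDL^{-2}+O(pL^{-7})DL^2=O(DQ/L)$$
slots. Discard these slots.

Charge each remaining slot with the weights of the groups that serve it. By (5.2), the total charge is at most $pD((\ln2)^2+o(1))$. By (6.1), some remaining slot $(\pi^*,j)$ has charge at most $L$. Let $b^*$ be the symbol of $j$. Apply Theorem 5.2 to the cell $(\pi^*,b^*)$ and the cell sets of the groups that serve this slot. For the resulting $f$, the row $R(g,f)$ contains $j$.

No group isolates this nonzero. If $S$ contains $j$ but does not serve the slot, then $S$ has another column with symbol $b^*$ in the same block, and that column is also in the row. If $S$ serves the slot, then $C_g(S)$ contains a cell $(f(b),b)$ with $b\ne b^*$, and again $S$ has a second column in the row. Consequently
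$$\kappa(A)>(1-\varepsilon/4)\,QL/(\ln2)^2\ge(1-\varepsilon)\,\rho\ln m/(\ln2)^2$$
for large $N$, which is (b). ∎

Two other kinds of direct method are in common use. A *two-sided* method may also read a nonzero from a product $A^Td$ (Coleman and Verma [1998]). A *symmetric* method for a Hessian matrix may read an off-diagonal element from either of its two positions (Powell and Toint [1979]). The copies of the rows were included to handle these methods.

**Corollary 6.1.** *Fix $0<\varepsilon<1$. For patterns of order $m$, it is NP-hard to approximate either of the following within $(1-\varepsilon)\ln m/(\ln2)^2$: the least total number of products in a two-sided direct method, and the least number of products in a symmetric direct method for a symmetric pattern with nonzero diagonal.*

**Proof:** In the satisfiable case $Q$ products suffice for $A$. In the unsatisfiable case, if $p$ satisfies (6.1), then any $p$ products $Ad$ miss $3QL>p$ nonzeroes in a single column. A product $A^Td$ determines directly at most one nonzero in each column. This proves the first claim.

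For the second claim use
$$H=\begin{pmatrix}\Delta_1&A^T\\A&\Delta_2\end{pmatrix},$$
where $\Delta_1$ and $\Delta_2$ are diagonal. In the satisfiable case, $Q$ products determine $A$ and $\Delta_1$, and one more determines $\Delta_2$. In the unsatisfiable case, each product with $H$ determines directly no more of $A$ than one product with $A$ and one with $A^T$, so the preceding argument applies. Since $Q\to\infty$, the extra product and the doubling of the order are absorbed by starting with a smaller $\varepsilon$. ∎

## 7. Concluding Remarks

Theorems 2.1 and 2.2 settle the worst case approximability of the direct determination problem in terms of the number of rows. They also show that the success of coloring algorithms in approaching $\rho$ must come from the structure of practical patterns. Unless P = NP, the mere existence of a partition into $\rho$ groups does not allow a polynomial time algorithm to save a constant fraction over random colorings in the worst case, even with overlapping groups. By contrast, an indirect method always attains $\rho$.

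The result is asymptotic, and the patterns constructed here are far too large for numerical tests. They have $\rho=m^{o(1)}$, but $\rho$ grows with $m$, and we have not determined the threshold for fixed $\rho$. Corollary 6.1 is only a lower bound, and the thresholds for two-sided and symmetric methods may be larger.
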